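# Finite Sample Bounds for Learning Interacting Oscillators from Any Stationary State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a Hamiltonian from copies of an equilibrium state is the quantum counterpart of learning a graphical model. For continuous variables, existing guarantees cover quadratic Hamiltonians at positive temperature. Methods that use a single eigenstate depend on a spectral gap for which no general bound is available. In this work, we study $n$ oscillators with the standard kinetic energy and an unknown polynomial potential of bounded degree on an unknown sparse graph. We show that $O(\epsilon^{-2}\log n)$ heterodyne measurements of any stationary state with bounded energy per mode suffice to learn every coefficient to accuracy $\epsilon$ in polynomial time. The state may be thermal, the ground state, or a single excited eigenstate, and the learner need not know which. The dependence on $n$ and $\epsilon$ is optimal.

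## 1 Introduction

Inferring the interactions of a many-body system from measurements is a basic problem of quantum learning theory. When the degrees of freedom are continuous, as in crystals, molecular vibrations and lattice field theories, the usual model is

$$H=\frac12\sum_{j=1}^n p_j^2+V(x),\qquad p_j=-\mathrm i\,\partial_j .$$

The kinetic term is fixed by the masses, and the interactions to be learned are in the potential $V$. The learner receives copies of a state that is at rest under $H$, and has no control over the dynamics.

Two questions about this task have remained unanswered. The first is whether interacting continuous-variable systems can be learned efficiently from their equilibrium states. Fanizza et al. (2024) did this for quadratic Hamiltonians at positive temperature, with a number of copies logarithmic in $n$ and nearly quadratic in $1/\epsilon$. Their method inverts a closed formula for the covariance matrix, which has no analogue for an anharmonic potential.

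The second question is whether one eigenstate suffices (Garrison and Grover, 2018). Qi and Ranard (2019), Chertkov and Clark (2018) and Bairey et al. (2019) recover a Hamiltonian from linear equations implied by stationarity. The error of these methods is governed by a spectral gap of the linear system. That gap depends on the unknown state and can vanish, so these works do not give a worst-case sample bound.

We answer both questions for Hamiltonians of the form above with polynomial $V$. The only requirement on the stationary state is that $x_j$ and $p_j$ have bounded second moments, which is the usual energy constraint of continuous-variable learning. We assume no spectral gap, decay of correlations or genericity. The sample bound does not deteriorate as the temperature goes to zero. To our knowledge, it is the first sample bound for learning anharmonic many-body Hamiltonians from thermal states, ground states or excited states.

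Stationarity gives a quadratic loss for the force on each oscillator, in the way that integration by parts gives the score matching loss of Hyvärinen (2005). Its curvature is, up to a small error, the mean square of a polynomial. For classical polynomial exponential families, Smedira et al. (2026) bound such a curvature without isoperimetry, by conditioning on all but a few coordinates. We use this technique, but we cannot use their lower bound on the conditional density: the density of an excited state has no explicit form and can vanish on nodal surfaces. Instead, the uncertainty principle gives an *upper* bound on the conditional density, on average over the conditioning. We show that this controls every coefficient, with constants independent of $n$.

### 1.1 Further related work

**Spin systems.** Local spin Hamiltonians can be learned from Gibbs states at any fixed inverse temperature $\beta$ (Anshu et al., 2021; Bakshi et al., 2024; Chen et al., 2025). Recent work treats unknown lattice structure and metastable states (Bergamaschi, 2026; Wang et al., 2026; Yang, 2026). These results concern bounded local terms, and in their generality $e^{\Omega(\beta)}$ copies are necessary (Haah et al., 2022). Shukla et al. (2026) and Dong and Leng (2026) propose quantum score matching losses for thermal states, with guarantees near the optimum and at high temperature, respectively.

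**Bosonic dynamics.** Interacting bosonic Hamiltonians can be learned from time evolution when the learner prepares the input states and applies control operations or engineered dissipation (Li et al., 2024; Möbus et al., 2023). We use neither kind of access.

**Inverse problems for potentials.** Hohenberg and Kohn (1964) showed that a ground state density determines the external potential, without a stability estimate. The identity we use is a finite-difference form of the hypervirial and differential virial relations (Hirschfelder, 1960; Holas and March, 1995). Ott et al. (2024) fit field theories to constraints of this type. Our contribution is to prove that these constraints are well conditioned in every state of bounded energy per mode, and to obtain optimal rates from them.

## 2 Problem Formulation and Main Results

This section introduces the model, the measurements and the loss, and then states our results.

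### 2.1 Polynomial Potentials

For $k\in\mathbb N^n$, let $x^k=\prod_j x_j^{k_j}$, $|k|=\sum_j k_j$ and $\operatorname{supp}k=\{j:k_j>0\}$. For a real polynomial $F=\sum_kF_kx^k$ and $\Lambda\ge1$, define

$$\|F\|_\Lambda=\sum_k\Lambda^{|k|}|F_k| .$$

Thus $\|F\|_1$ is the $\ell_1$ norm of the coefficients. We write $F_S$ for the part of $F$ with exponents in a set $S$.

The potential $V$ is a real polynomial of degree at most $d$, where $d\ge2$. Its constant term is irrelevant. Let $\mathcal K_i=\{k:|k|\le d,\ k_i\ge1\}$, and let $V_i=V_{\mathcal K_i}$ collect the terms involving mode $i$. We assume $\|V_i\|_1\le B$ for all $i$, where $B\ge1$. We call $V$ *$s$-sparse* if each $V_i$ has at most $s$ monomials. The learner does not know which monomials these are.

Known unequal masses can be removed by rescaling the coordinates. Some knowledge of the kinetic term is necessary, since $\sum_j\omega_j(p_j^2+x_j^2)$ has the same ground state for all $\omega_j>0$.

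### 2.2 Stationary States

We call a state *stationary* if it has the form $\rho=\mathbb E_\psi|\psi\rangle\langle\psi|$, where $\psi$ is a random unit vector in $L^2(\mathbb R^n)$ solving $H\psi=E\psi$ in the sense of distributions. The real number $E$ may depend on $\psi$. Every density matrix invariant under a self-adjoint realization of $H$ has this form, because its eigenspaces for nonzero eigenvalues are finite dimensional and invariant. We write $\langle A\rangle=\operatorname{Tr}(\rho A)$.

**Condition 1.** For a known $R\ge1$, every mode satisfies $\langle x_j^2\rangle\le R^2$ and $\langle p_j^2\rangle\le R^2$.

Our second algorithm uses one more moment.

**Condition 2.** Condition 1 holds, and $\langle x_j^{2d}\rangle\le R^{2d}$ for every $j$.

The following examples, verified in Appendix A, include the lattice $\varphi^4$ model in all of its phases.

**Fact 1.**

(a) *Let $d\ge4$ be even and let $V=\sum_jc_jx_j^d+W$, with $c_j\ge1$ and $\deg W<d$. For every $\beta\in(0,\infty]$, the Gibbs state satisfies Condition 2 with $R=(4^d(B+1/\beta))^d$. Here $\beta=\infty$ denotes the ground state.*

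(b) *Let $V\ge\frac12|x|^2-bn$. Every eigenstate of energy $E$ satisfies Condition 1 with $R^2=\max\{1,2(E+bn)\}$. If its density matrix is invariant under a transitive group of permutations of the modes, one can take $R^2=\max\{1,2(E/n+b)\}$.*

The last statement applies to every joint eigenstate of energy and lattice translations on a periodic lattice.

Each copy of $\rho$ is measured by heterodyne detection. To describe the outcome, set

$$\rho_v(x)=\mathbb E_\psi\,\overline{\psi(x-v/2)}\,\psi(x+v/2),\qquad v\in\mathbb R^n .$$

The outcome is a random vector $(X,P)\in\mathbb R^{2n}$ whose law is given by (see Serafini, 2017)

$$\mathbb E\,e^{\mathrm i(u\cdot X+v\cdot P)}=e^{-(|u|^2+|v|^2)/4}\int e^{\mathrm iu\cdot x}\rho_v(x)\,dx. \tag{1}$$

In particular, $X_j$ and $P_j$ are each distributed as the corresponding observable plus independent $N(0,1/2)$ noise.

### 2.3 Score Matching for the Force

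Fix a mode $i$ and a step $a\in(0,1/d]$. Write $f_\pm(x)=f(x\pm ae_i/2)$ and $\mathsf Df=(f_+-f_-)/a$. We will learn

$$F^*=\mathsf DV=\mathsf DV_i,$$

a finite-difference version of the force $-\partial_iV$, up to sign. Define

$$\mu=\rho_0,\qquad r=\operatorname{Re}\rho_{ae_i},\qquad J=\operatorname{Re}\nabla_v\rho_v\big|_{v=ae_i}=\tfrac12\,\mathbb E_\psi\operatorname{Re}\big(\overline{\psi_-}\nabla\psi_+-\psi_+\nabla\overline{\psi_-}\big).$$

Here $\mu$ is the position density, and we use the same letter for its measure. Under Condition 1, $\psi$ is almost surely in the Sobolev space $H^1$, and all three functions are integrable.

For $U\subseteq[n]$ and a width $L\ge1$, let $w_U(x)=\exp(-|x_U|^2/(2L^2))$. The function $(1+t)^qe^{-t^2/(2L^2)}$ decreases for $t\ge L\sqrt q$. Therefore, for every exponent $m$ with $|m|\le2d$,

$$w_U(x)\prod_{j\in U}(1+|x_j|)^{m_j}\le\Gamma:=(2dL)^{2d}. \tag{2}$$

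We call a polynomial of degree at most $d-1$ *admissible for $U$* if it involves only the variables in $U$. When Condition 2 is assumed, we call all polynomials of degree at most $d-1$ admissible. For admissible $F$, and for $|k|\le d-1$ with $\operatorname{supp}k\subseteq U$, define the residual

$$Z_{k,U}(F)=\int x^kw_UF\,r\,dx+\frac1a\int\nabla(x^kw_U)\cdot J\,dx. \tag{3}$$

On polynomials in the variables $U$, these residuals are the partial derivatives of the loss

$$\mathcal L_U(F)=\frac12\int w_UF^2r\,dx+\frac1a\int\nabla(w_UF)\cdot J\,dx .$$

They do not involve $V$, and they can be estimated from heterodyne samples. The finite step and the window are what allow us to do so with only second moments.

### 2.4 Main Results

Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/4]$, and constants in exponents are absolute. The learner knows $d,s,B$ and $R$. Our main result is proved in Section 4.

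**Theorem 1 (Learning from Any Stationary State).** *Let $V$ be $s$-sparse and let $\rho$ be a stationary state satisfying Condition 1. From*

$$M=B^2(sdR)^{O(d)}\,\epsilon^{-2}\log(n/\delta)$$

*heterodyne samples, one can compute polynomials $\hat V_1,\dots,\hat V_n$ such that, with probability at least $1-\delta$, $\|\hat V_i-V_i\|_1\le\epsilon$ for all $i$. The running time is polynomial in $M$ and $n^{sd}$.*

If all nonzero coefficients exceed $2\epsilon$ in absolute value, thresholding at $\epsilon$ recovers the interaction structure exactly. For fixed $d,s,B$ and the potentials of Fact 1(b), every eigenstate of polynomial energy yields $V$ from polynomially many copies. Every translation-invariant eigenstate of bounded energy density yields it from $O(\epsilon^{-2}\log n)$ copies.

Under Condition 2, one linear program per mode suffices, and exact sparsity is not needed. Let $\tau_i(s)$ be the $\ell_1$ norm of $V_i$ after deleting its $s$ coefficients of largest magnitude. We prove the following in Section 5.

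**Theorem 2 (Recovery by Linear Programming).** *Let $\rho$ be a stationary state satisfying Condition 2, and let $s\ge1$. From*

$$M=B^2s^{O(d)}(dR)^{O(d^2)}\,\epsilon^{-2}\log(n/\delta)$$

*heterodyne samples, one can compute polynomials $\hat V_i$ such that, with probability at least $1-\delta$,*

$$\|\hat V_i-V_i\|_1\le\epsilon+(32dR)^d\,\tau_i(s)\qquad\text{for all }i.$$

*The running time is polynomial in $M$ and $n^d$.*

This covers long-range interactions. If $\tau_i(s)=O(s^{-c})$ uniformly in $i$ for some $c>0$, then $\operatorname{poly}(1/\epsilon)\log n$ copies suffice. For the potentials of Fact 1(a), both theorems hold uniformly over $\beta\in[1,\infty]$.

Section 6 shows that the dependence on $n$, $\delta$ and $\epsilon$ cannot be improved, and that a polynomial dependence on $R$ is necessary.

**Theorem 3 (Lower Bound).** *Let $d=s=B=2$, $R\ge2$ and $\epsilon\le1/3$. Any learner with the guarantee of Theorem 1 needs $M\ge R^2\log(n/\delta)/(36\epsilon^2)$ copies, even if it may measure all copies jointly.*

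Appendix C extends the upper bounds to nearly stationary states. These include an unknown state observed at a random, unrecorded time.

## 3 Curvature Analysis

We first identify the curvature of the loss, and then bound it from below in terms of coefficients.

### 3.1 The Stationarity Identity

**Lemma 4.** *Let $\rho$ be stationary and satisfy Condition 1. If $F^*$ is admissible for $U$, then $Z_{k,U}(F^*)=0$. Consequently, for all admissible $F$,*

$$Z_{k,U}(F)=\int x^kw_U\,(F-F^*)\,r\,dx. \tag{4}$$

*Proof.* We have $\frac12\nabla^2\psi_\pm=(V_\pm-E)\psi_\pm$. The right side is locally square integrable, so $\psi\in H^2_{\rm loc}$. The product rule gives

$$\tfrac12\operatorname{div}\big(\overline{\psi_-}\nabla\psi_+-\psi_+\nabla\overline{\psi_-}\big)=(V_+-V_-)\,\overline{\psi_-}\psi_+ ,$$

in which $E$ has cancelled. Integrate against a smooth, compactly supported $g$, take real parts, and average over $\psi$. This yields

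$$a\int gF^*r\,dx=-\int\nabla g\cdot J\,dx .$$

Now take $g=x^kw_U\,\chi(x/N)$, where $\chi$ is a smooth cutoff equal to one near the origin. The function $x^kw_U$ and its gradient are bounded. Both $J$ and $x^kw_UF^*r$ are integrable, the latter by admissibility and $|r|\le(\mu_++\mu_-)/2$. Dominated convergence as $N\to\infty$ proves the claim. ∎

For polynomials in the variables $U$, it follows that $\mathcal L_U(F)-\mathcal L_U(F^*)=\frac12\int w_U(F-F^*)^2r\,dx$. The function $r$ can be negative, so we compare it with $\mu$. We have

$$\overline{\psi_-}\psi_+-|\psi|^2=\overline{\psi_-}(\psi_+-\psi)+\overline{(\psi_--\psi)}\,\psi,\qquad \|\psi_\pm-\psi\|_{L^2}\le\tfrac a2\|\partial_i\psi\|_{L^2}.$$

The Cauchy–Schwarz inequality then gives

$$\int|r-\mu|\,dx\le aR. \tag{5}$$

Under Condition 2, every coordinate has $L^{2d}$ norm at most $2R$ under both $\mu$ and $\mu_-$. The same argument and Hölder's inequality give

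$$\int|x^l|\,|r-\mu|\,dx\le a(2R)^d\qquad\text{for }|l|\le d-1. \tag{6}$$

We also need to pass from $F^*$ back to $V_i$.

**Lemma 5.** *The map $\mathsf D$ is a bijection from polynomials with exponents in $\mathcal K_i$ to polynomials of degree at most $d-1$. It satisfies $\frac12\|q\|_1\le\|\mathsf Dq\|_1\le2d\|q\|_1$, and it sends each monomial to a sum of at most $d$ monomials.*

*Proof.* The derivative $\partial_i$ is a bijection between these spaces, with $\|q\|_1\le\|\partial_iq\|_1\le d\|q\|_1$. Taylor's formula gives $\mathsf D=(I+\mathsf N)\partial_i$, where

$$\mathsf N=\sum_{l=3,5,\dots}\frac{(a\partial_i/2)^{l-1}}{l!}.$$

Since $ad\le1$, the $\ell_1$ operator norm of $\mathsf N$ is at most $\sum_{l\ge3}2^{1-l}/l!\le1/2$. This proves the first two claims. For the last, $\mathsf D$ changes only the power of $x_i$, and leaves it in $\{0,\dots,d-1\}$. ∎

### 3.2 Anti-concentration from the Uncertainty Principle

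The next two lemmas do not use stationarity. The first says that a polynomial which is usually small has derivatives which are often small. Set

$$\gamma=8d^2R .$$

**Lemma 6.** *Assume Condition 1. Let $\deg F\le d-1$ and $t>0$ satisfy $\mu(|F|>t)\le1/4$. Then, for all $|k|\le d-1$,*

$$\mu\big(|\partial^kF|>\gamma^{|k|}t\big)\le1/2 .$$

*Proof.* On almost every line parallel to $e_j$, the function $|\psi|^2$ is absolutely continuous and tends to zero at both ends. Hence

$$\sup_{x_j}|\psi|^2\le\tfrac12\int\big|\partial_j|\psi|^2\big|\,dx_j\le\int|\psi|\,|\partial_j\psi|\,dx_j .$$

Integrate over the other coordinates and average over $\psi$. If a Borel set $A$ meets every line parallel to $e_j$ in length at most $h$, we obtain

$$\mu(A)\le h\,\mathbb E_\psi\|\partial_j\psi\|_{L^2}\le hR. \tag{7}$$

Let $G$ be a polynomial of degree at most $d$, let $t'>0$, and put $A=\{|G|\le t',\ |\partial_jG|>\gamma t'\}$. Consider a line parallel to $e_j$. If $G$ is constant on it, the line misses $A$. Otherwise $G$ has at most $d$ intervals of monotonicity on the line, so

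$$\int_{\{|G|\le t'\}}|\partial_jG|\,dx_j\le2dt' .$$

The line therefore meets $A$ in length at most $2d/\gamma$. By (7), $\mu(A)\le1/(4d)$, and so

$$\mu(|\partial_jG|>\gamma t')\le\mu(|G|>t')+\frac1{4d}.$$

Applying this $|k|$ times, starting from $G=F$, proves the lemma. ∎

The passage from a function to its derivative along lines is a standard sublevel set argument (Carbery et al., 1999). Kosov (2018) uses related estimates for measures with derivatives of bounded variation.

### 3.3 Curvature Bounds for Coefficients

Lemma 6 controls the coefficients of top degree, since the corresponding derivatives are constant. Lower coefficients mix with higher ones. The weighted norm absorbs this mixing.

**Lemma 7.** *Let $F$ and $t$ be as in Lemma 6. Suppose that a set $\Omega$ with $\mu(\Omega)\ge7/8$ and a number $u\ge1$ satisfy $\int_\Omega|x^m|\,d\mu\le u^{|m|}$ whenever $x^m$ divides a monomial of $F$. Put $\Lambda=32du$. Then, for every set $S$ of exponents of degree at most $d-1$,*

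$$\|F_S\|_\Lambda\le|S|\,(\gamma\Lambda)^d\,t+\tfrac14\|F\|_\Lambda .$$

*Proof.* Write $l>k$ if $l\ge k$ coordinatewise and $l\ne k$. For $k\in S$,

$$\frac{\partial^kF(x)}{k!}=F_k+Y_k(x),\qquad Y_k(x)=\sum_{l>k}\binom lkF_l\,x^{l-k}.$$

Let $y_k=\sum_{l>k}\binom lk|F_l|u^{|l|-|k|}$. By Markov's inequality, $\mu(\Omega\cap\{|Y_k|>4y_k\})\le1/4$. Since $\frac12+\frac18+\frac14<1$, Lemma 6 shows that some point satisfies both $|\partial^kF|\le\gamma^{|k|}t$ and $|Y_k|\le4y_k$. Therefore

$$|F_k|\le\gamma^{|k|}t+4y_k .$$

Multiply by $\Lambda^{|k|}$ and sum over $k\in S$. The first terms contribute at most $|S|(\gamma\Lambda)^dt$. By the binomial theorem, the second terms contribute at most

$$4\sum_l|F_l|\big((\Lambda+u)^{|l|}-\Lambda^{|l|}\big)\le4(e^{1/32}-1)\|F\|_\Lambda\le\tfrac14\|F\|_\Lambda .\qquad∎$$

The remaining ingredient is the estimation of the residuals, which we carry out in Appendix B.

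**Lemma 8.** *Assume Condition 1 or 2, and let $\lambda\in(0,1]$. Let $\mathcal T$ be a collection of triples $(i,k,U)$ with $|k|\le d-1$, $\operatorname{supp}k\subseteq U$ and $|U|\le L^2$. From*

$$M=(dLR)^{O(d)}B^2(a\lambda)^{-2}\log(n|\mathcal T|/\delta)$$

*heterodyne samples, one can compute affine functions $\hat Z_{k,U}$ in time polynomial in $M$, $|\mathcal T|$ and $n^d$, with the following property. With probability at least $1-\delta$,*

$$|\hat Z_{k,U}(F)-Z_{k,U}(F)|\le\lambda \tag{8}$$

*for all triples in $\mathcal T$ and all $F$ admissible for $U$ with $\|F\|_1\le2dB$.*

## 4 Recovery of Sparse Potentials

In this section we prove Theorem 1. With $\Gamma$ as in (2), choose

$$L=4R\sqrt{sd},\quad\Lambda=32dL,\quad\kappa=11sd(\gamma\Lambda)^d,\quad a=\frac1{2R\Gamma\kappa^2},\quad\lambda=\frac\epsilon{8\kappa^2}.$$

For a set $T$ of exponents, let $U_T$ be the union of their supports.

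**Algorithm 1.**

1. Compute the estimates of Lemma 8 for all triples $(i,k,U)$ with $|U|\le2sd$.
2. For each mode $i$ and each $T\subseteq\mathcal K_i$ with $|T|\le s$, use linear programming to search for a polynomial $q$ with exponents in $T$ and $\|q\|_1\le B$ such that
$$|\hat Z_{k,U}(\mathsf Dq)|\le\lambda\quad\text{for all triples }(i,k,U)\text{ from step 1 with }U\supseteq U_T.$$
3. Output as $\hat V_i$ any $q$ found for mode $i$.

**Lemma 9.** *Let $\Delta$ be a polynomial of degree at most $d-1$, with at most $2sd$ monomials, in the variables of a set $U$ with $|U|\le2sd$. Then*

$$\int w_U\Delta^2r\,dx\ge\frac{\|\Delta\|_1^2}{2\kappa^2}.$$

*Proof.* We may assume $\Delta\ne0$, so that $I=\int w_U\Delta^2d\mu$ is positive. Let $\Omega=\{|x_U|\le L\}$. Condition 1 gives $\mu(\Omega^c)\le2sdR^2/L^2=1/8$. On $\Omega$ we have $w_U\ge1/2$, and hence

$$\mu\big(|\Delta|>4\sqrt I\big)\le\frac18+\frac{2I}{16I}=\frac14 .$$

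Apply Lemma 7 with $u=L$, $t=4\sqrt I$, and $S$ the set of exponents of $\Delta$. It gives

$$\tfrac34\|\Delta\|_\Lambda\le8sd(\gamma\Lambda)^d\sqrt I ,$$

so $I\ge\|\Delta\|_1^2/\kappa^2$. By (2) and (5), replacing $\mu$ with $r$ changes $I$ by at most $aR\Gamma\|\Delta\|_1^2=\|\Delta\|_1^2/(2\kappa^2)$. ∎

*Proof of Theorem 1.* Suppose that (8) holds. Let $T^*$ be the set of exponents of $V_i$. By Lemmas 4 and 5, the pair $(T^*,V_i)$ is feasible in step 2, so the algorithm returns some feasible pair $(T,q)$.

Put $U=U_T\cup U_{T^*}$ and $\Delta=\mathsf D(q-V_i)$. Then $|U|\le2sd$, both $\mathsf Dq$ and $F^*$ are admissible for $U$, and $\Delta$ has at most $2sd$ monomials. Feasibility and (8) give $|Z_{k,U}(\mathsf Dq)|\le2\lambda$. By Lemma 9 and (4),

$$\frac{\|\Delta\|_1^2}{2\kappa^2}\le\int w_U\Delta^2r\,dx=\sum_k\Delta_kZ_{k,U}(\mathsf Dq)\le2\lambda\|\Delta\|_1 .$$

Lemma 5 now gives $\|q-V_i\|_1\le2\|\Delta\|_1\le8\kappa^2\lambda=\epsilon$.

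The quantities $\Gamma$, $\kappa$ and $1/a$ are all $(sdR)^{O(d)}$. The numbers of triples and of linear programs are $(n+1)^{O(sd)}$. Lemma 8 gives the stated sample and time bounds. ∎

## 5 Recovery by Linear Programming

We now prove Theorem 2, replacing the search over supports with a Dantzig selector (Candès and Tao, 2007). Its objective is a weighted $\ell_1$ norm, as in sparse polynomial interpolation (Rauhut and Ward, 2016). Assume Condition 2 and choose

$$\Lambda=32dR,\quad\kappa=8sd(\gamma\Lambda)^d,\quad L=4\sqrt d\,R^d\kappa,\quad a=\frac1{32\Gamma(2R)^d\kappa^2},\quad\lambda=\frac\epsilon{8\kappa^2}.$$

**Algorithm 2.** Compute the estimates of Lemma 8 for all triples $(i,k,\operatorname{supp}k)$. For each mode $i$, let $\hat F$ minimize $\|F\|_\Lambda$ over polynomials of degree at most $d-1$, subject to

$$\|F\|_1\le2dB,\qquad|\hat Z_{k,\operatorname{supp}k}(F)|\le\lambda\quad\text{for all }|k|\le d-1 .$$

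Output $\hat V_i=\mathsf D^{-1}\hat F$.

*Proof of Theorem 2.* Suppose that (8) holds, so that $F^*$ is feasible. Put

$$\Delta=\hat F-F^*,\qquad z=\|\Delta\|_\Lambda,\qquad I=\int\Delta^2d\mu,\qquad g_k=x^kw_{\operatorname{supp}k}.$$

We may assume $\Delta\neq0$. By (4) and (8), $|\int g_k\Delta\,r\,dx|\le2\lambda$ for every $k$.

We first bound $I$ from above. Hölder's inequality gives $\int|x^m|\,d\mu\le R^{|m|}$ for $|m|\le2d$. Using $0\le1-w_U\le|x_U|^2/(2L^2)$ together with (2) and (6), we obtain, for $|k|,|l|\le d-1$,

$$\left|\int g_kx^l\,r\,dx-\int x^{k+l}\,d\mu\right|\le\Gamma a(2R)^d+\frac{dR^{2d}}{2L^2}=\frac1{16\kappa^2}.$$

Multiplying by $\Delta_k\Delta_l$ and summing gives

$$I\le2\lambda z+\frac{z^2}{16\kappa^2}. \tag{9}$$

We next bound $I$ from below. Apply $\mathsf D$ to the $s$ largest terms of $V_i$, and let $S$ be the set of exponents that occur. By Lemma 5, $|S|\le sd$ and

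$$\|F^*_{S^c}\|_\Lambda\le\tau:=2d\Lambda^{d-1}\tau_i(s).$$

Since $\|\hat F\|_\Lambda\le\|F^*\|_\Lambda$, the triangle inequality gives $\|\Delta_{S^c}\|_\Lambda\le\|\Delta_S\|_\Lambda+2\tau$. Apply Lemma 7 with $\Omega=\mathbb R^n$, $u=R$ and $t=2\sqrt I$. We find

$$z\le2\|\Delta_S\|_\Lambda+2\tau\le4sd(\gamma\Lambda)^d\sqrt I+\frac z2+2\tau ,$$

that is, $z\le\kappa\sqrt I+4\tau$. Combining this with (9),

$$z\le\kappa\sqrt{2\lambda z}+\frac z4+4\tau\le2\kappa^2\lambda+\frac z2+4\tau .$$

By Lemma 5,

$$\|\hat V_i-V_i\|_1\le2z\le8\kappa^2\lambda+16\tau\le\epsilon+(32dR)^d\tau_i(s).$$

Finally, $L=s(dR)^{O(d)}$, so $\Gamma$ and $1/a$ are $s^{O(d)}(dR)^{O(d^2)}$. There are $(n+1)^{O(d)}$ triples, and each linear program has that many variables and constraints. Lemma 8 completes the proof. ∎

## 6 A Matching Lower Bound

*Proof of Theorem 3.* Let $V^{(0)}=\frac12|x|^2$, and let $V^{(j)}=\frac12|x|^2-3\epsilon x_j$ for $j\in[n]$. Denote their Gibbs states at $\beta=2/R^2$ by $\rho^{(j)}$.

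In $\rho^{(0)}$, every position and momentum has mean zero and variance $\frac12\coth(\beta/2)\le(1+R^2)/2$. The state $\rho^{(j)}$ is its translate by $3\epsilon e_j$. Since $3\epsilon\le1$ and $R\ge2$, all these states satisfy Condition 1. Translation preserves entropy, so the quantum relative entropy is $\beta$ times the increase in the energy $H^{(0)}$:

$$S(\rho^{(j)}\|\rho^{(0)})=\beta\,\frac{(3\epsilon)^2}2=\frac{9\epsilon^2}{R^2}.$$

Let $A_j$ be the event that the output is $\epsilon$-accurate for $V^{(j)}$. The events $A_0,\dots,A_n$ are disjoint. Under $\rho^{(0)}$, some $A_j$ with $j\ge1$ therefore has probability at most $\delta/n$. Under $\rho^{(j)}$, the same event has probability at least $1-\delta$. Relative entropy is additive over copies and does not increase under measurement, so

$$\frac{9M\epsilon^2}{R^2}\ge(1-\delta)\log\frac n\delta-\log2\ge\frac14\log\frac n\delta .\qquad∎$$

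## 7 Conclusion

We have shown that any stationary state of bounded energy per mode determines a sparse polynomial potential efficiently, at the optimal rate in the system size and the accuracy. The conditioning of the problem comes from the kinetic energy, which is why low temperatures and nodal surfaces do not harm it. We have not determined the optimal dependence on $R$, $s$ and $d$. Our results also leave open the learning of unknown momentum-dependent terms at positive temperature, and of singular potentials such as the Coulomb interaction.

## References

S. Albeverio, Y. Kondratiev, Y. Kozitsky, M. Röckner. *The Statistical Mechanics of Quantum Lattice Systems*. EMS, 2009.

A. Anshu, S. Arunachalam, T. Kuwahara, M. Soleimanifar. Sample-efficient learning of interacting quantum systems. *Nature Physics*, 2021.

E. Bairey, I. Arad, N. Lindner. Learning a local Hamiltonian from local measurements. *Physical Review Letters*, 2019.

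A. Bakshi, A. Liu, A. Moitra, E. Tang. Learning quantum Hamiltonians at any temperature in polynomial time. *STOC*, 2024.

T. Bergamaschi. The stationarity test: a framework for learning quantum many-body systems from their thermal states. arXiv:2610.01074, 2026.

O. Bratteli, D. Robinson. *Operator Algebras and Quantum Statistical Mechanics 2*. Springer, 1997.

E. Candès, T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 2007.

A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the AMS*, 1999.

C.-F. Chen, A. Anshu, Q. Nguyen. Learning quantum Gibbs states locally and efficiently. arXiv:2504.02706, 2025.

E. Chertkov, B. Clark. Computational inverse method for constructing spaces of quantum models from wave functions. *Physical Review X*, 2018.

Y. Dong, J. Leng. Quantum score matching with applications to learning thermal states. arXiv:2609.28391, 2026.

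M. Fanizza, C. Rouzé, D. Stilck França. Efficient Hamiltonian, structure and trace distance learning of Gaussian states. arXiv:2411.03163, 2024.

J. Garrison, T. Grover. Does a single eigenstate encode the full Hamiltonian? *Physical Review X*, 2018.

J. Haah, R. Kothari, E. Tang. Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. *FOCS*, 2022.

J. Hirschfelder. Classical and quantum mechanical hypervirial theorems. *Journal of Chemical Physics*, 1960.

P. Hohenberg, W. Kohn. Inhomogeneous electron gas. *Physical Review*, 1964.

A. Holas, N. March. Exact exchange-correlation potential and approximate exchange potential in terms of density matrices. *Physical Review A*, 1995.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

E. Kosov. Fractional smoothness of images of logarithmically concave measures under polynomials. *Journal of Mathematical Analysis and Applications*, 2018.

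H. Li, Y. Tong, T. Gefen, H. Ni, L. Ying. Heisenberg-limited Hamiltonian learning for interacting bosons. *npj Quantum Information*, 2024.

T. Möbus, A. Bluhm, M. Caro, A. Werner, C. Rouzé. Dissipation-enabled bosonic Hamiltonian learning via new information-propagation bounds. arXiv:2307.15026, 2023.

R. Ott et al. Hamiltonian learning in quantum field theories. *Physical Review Research*, 2024.

X.-L. Qi, D. Ranard. Determining a local Hamiltonian from a single eigenstate. *Quantum*, 2019.

H. Rauhut, R. Ward. Interpolation via weighted $\ell_1$ minimization. *Applied and Computational Harmonic Analysis*, 2016.

M. Reed, B. Simon. *Methods of Modern Mathematical Physics IV*. Academic Press, 1978.

A. Serafini. *Quantum Continuous Variables*. CRC Press, 2017.

S. Shukla, A. Jayakumar, A. Lokhov. Operator score matching for learning quantum Hamiltonians. arXiv:2609.25246, 2026.

D. Smedira, A. Jayakumar, S. Misra, M. Vuffray, A. Lokhov. Finite sample bounds for learning with score matching. arXiv preprint, 2026.

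B. Wang, Q. Ye, C.-F. Chen. Efficient learning of quantum interactions from thermal metastable states. arXiv:2610.01538, 2026.

T.-H. Yang. Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test. arXiv:2611.01520, 2026.

## Appendix A. Proof of Fact 1

For part (b), the hypothesis gives $\sum_j\langle x_j^2+p_j^2\rangle\le2(E+bn)$. Under a transitive symmetry, all terms of this sum are equal.

For part (a), moment bounds uniform in $n$ are known for anharmonic crystals by path integral methods (Albeverio et al., 2009). We give a direct proof that is also uniform as $\beta\to\infty$. It uses a weak form of the energy–entropy balance inequality (Bratteli and Robinson, 1997, Section 5.3).

Since $V$ is a polynomial growing like $|x|^d$, the operator $H$ has an orthonormal basis of Schwartz eigenfunctions $\psi_m$ with eigenvalues $E_m$, and $e^{-\beta H}$ is trace class for all $\beta>0$ (Reed and Simon, 1978, Chapter XIII). Let $\pi_m$ be the Gibbs weights. If $f$ is a real $C^1$ function and $f,\nabla f$ are polynomially bounded, integration by parts gives, in the sense of quadratic forms,

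$$\langle f\psi_m,(H-E_m)f\psi_m\rangle=\tfrac12\int|\nabla f|^2|\psi_m|^2dx. \tag{10}$$

We first check that all position moments are finite. We have $V\ge1+|x|^2-C$ for some $C$ depending on $V$. Taking $f=(1+|x|^2)^{q/2}$ in (10) and dropping the kinetic term gives

$$\int(1+|x|^2)^{q+1}|\psi_m|^2dx\le(E_m+C+q^2/2)\int(1+|x|^2)^q|\psi_m|^2dx .$$

Each moment of $\psi_m$ is thus bounded by a polynomial in $E_m$, and is summable against $\pi_m$.

Now fix $i$. Let $f(x)=\max(x_i,0)^d$, and define $(A\psi)(x)=(f\psi)(x+e_i)$. Translation preserves kinetic energy, so (10) gives

$$\sum_m\pi_m\langle A\psi_m,(H-E_m)A\psi_m\rangle=\tfrac12\big\langle(\partial_if)^2\big\rangle-\big\langle f^2\,(V(x)-V(x-e_i))\big\rangle .$$

For finite $\beta$, the inequality $y\ge-e^{-y}$ gives $\pi_m(E_{m'}-E_m)\ge-\pi_{m'}/\beta$. Expanding in the eigenbasis, the left side is therefore at least

$$-\frac1\beta\sum_{m,m'}\pi_{m'}|\langle\psi_{m'},A\psi_m\rangle|^2=-\frac1\beta\sum_{m'}\pi_{m'}\|A^*\psi_{m'}\|^2=-\frac1\beta\big\langle f(x+e_i)^2\big\rangle .$$

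For the ground state the left side is nonnegative. In both cases,

$$\big\langle f^2\,(V(x)-V(x-e_i))\big\rangle\le\tfrac12\big\langle(\partial_if)^2\big\rangle+\beta^{-1}\big\langle f(x+e_i)^2\big\rangle. \tag{11}$$

We can write $V(x)-V(x-e_i)=dc_ix_i^{d-1}+Q(x)$, with $\deg Q\le d-2$ and $\|Q\|_1\le2^dB$. Let $N=3d-1$ and $Y=\max_j\langle|x_j|^N\rangle^{1/N}$. If $Y\ge1$, then (11) and Hölder's inequality give

$$d\,\big\langle\max(x_i,0)^N\big\rangle\le\big(2^dB+d^2/2+4^d/\beta\big)Y^{N-1}\le Y_0Y^{N-1},\qquad Y_0:=4^d(B+1/\beta).$$

The reflection $x\mapsto-x$ preserves the hypotheses, so the negative part of $x_i$ obeys the same bound. Adding the two bounds at a maximizing $i$ gives $Y\le Y_0$. This also holds if $Y<1$.

Since $N\ge2d$, we conclude that $\langle x_j^{2d}\rangle\le Y_0^{2d}$. The virial identity $\langle\psi_m,[H,x_jp_j]\psi_m\rangle=0$ gives

$$\langle p_j^2\rangle=\langle x_j\partial_jV\rangle\le dBY_0^d\le Y_0^{2d}.$$

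Thus Condition 2 holds with $R=Y_0^d$. ∎

## Appendix B. Concentration Bounds

*Proof of Lemma 8.* Define

$$A_{m,U}=\int x^mw_U\,r\,dx,\qquad C^j_{m,U}=\int x^mw_U\,J_j\,dx .$$

Expanding (3), and omitting the terms whose factor $k_j$ is zero, gives

$$Z_{k,U}(F)=\sum_lF_lA_{k+l,U}+\frac1a\sum_{j\in U}\Big(k_jC^j_{k-e_j,U}-L^{-2}C^j_{k+e_j,U}\Big). \tag{12}$$

The absolute values of the coefficients in (12) sum to at most $2dB+d/a\le3dB/a$. It therefore suffices to estimate each of these integrals to accuracy $\eta=a\lambda/(3dB)$.

We first remove the measurement noise. Let $\zeta\sim N(0,I/2)$ and $\ell^2=L^2-\frac12$, and define

$$\Phi_{m,U}(y)=\Big(\frac L\ell\Big)^{|U|}\Big[\prod_j\big(y_j-\tfrac12\partial_j\big)^{m_j}\Big]e^{-|y_U|^2/(2\ell^2)} .$$

Then $\mathbb E\,\Phi_{m,U}(x+\zeta)=x^mw_U(x)$. For $m=0$ this is a Gaussian integral. The general case follows by induction from $\mathbb E\,\zeta_jG(x+\zeta)=\frac12\mathbb E\,\partial_jG(x+\zeta)$.

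The function $\Phi_{m,U}$ is a Gaussian times a polynomial whose monomials divide $y^m$. For $|m|\le2d$, each factor $y_j-\frac12\partial_j$ multiplies the $\ell_1$ norm of this polynomial by at most $2+d\le2d$. Also, $(L/\ell)^{|U|}\le\sqrt2$ by Bernoulli's inequality, since $|U|\le L^2$. Hence (2) gives

$$|\Phi_{m,U}(y)|\le\sqrt2\,(2d)^{2d}\,\Gamma\prod_{j\notin U}(1+|y_j|)^{m_j}. \tag{13}$$

By (1) and uniqueness of Fourier transforms, the complex measure $G\mapsto e^{|v|^2/4}\,\mathbb E[G(X)e^{\mathrm iv\cdot P}]$ is the convolution of $\rho_v$ with the law of $\zeta$. Therefore

$$\int x^mw_U\,\rho_v\,dx=e^{|v|^2/4}\,\mathbb E\big[\Phi_{m,U}(X)e^{\mathrm iv\cdot P}\big]. \tag{14}$$

This is valid when $\operatorname{supp}m\subseteq U$, since $\Phi_{m,U}$ is then bounded. Under Condition 2 it is also valid when $\sum_{j\notin U}m_j\le d$, by (13) and Fubini's theorem. These two cases cover all terms of (12), and the terms $C^j_{m,U}$ all fall in the first.

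In the first case we may differentiate (14) in $v_j$, because $\mathbb E|P_j|<\infty$ and $v\mapsto\rho_v$ is continuously differentiable in $L^1$. Taking real parts at $v=ae_i$ gives

$$A_{m,U}=e^{a^2/4}\,\mathbb E\big[\Phi_{m,U}(X)\cos(aP_i)\big],$$

$$C^j_{m,U}=e^{a^2/4}\,\mathbb E\Big[\Phi_{m,U}(X)\Big(\tfrac a2\mathbf 1_{\{j=i\}}\cos(aP_i)-P_j\sin(aP_i)\Big)\Big].$$

We have $\mathbb EP_j^2\le R^2+\frac12$. Under Condition 2, the $L^{2d}$ norm of $1+|X_j|$ is at most $1+R+\sqrt d$. By (13) and Hölder's inequality, every random variable above has second moment at most $\sigma^2=(dLR)^{O(d)}$.

We use the median of means. By Chebyshev's inequality, the average of $\lceil16\sigma^2/\eta^2\rceil$ samples is within $\eta/2$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log(1/\delta'))$ such averages has this accuracy with probability at least $1-\delta'$. The remaining $\eta/2$ allows all computations to be done in finite precision. A union bound over the $|\mathcal T|(n+1)^{O(d)}$ integrals, all estimated from the same samples, completes the proof. ∎

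## Appendix C. Near-Stationarity Recovery Guarantee

Stationarity entered the upper bounds only through Lemma 4, and that lemma is stable. Fix a self-adjoint realization of $H$. Let $\rho=\mathbb E_\psi|\psi\rangle\langle\psi|$, where $\psi$ lies in its domain and $\mathbb E_\psi\|H\psi\|<\infty$. We call $\rho$ *$\nu$-stationary* if

$$[H,\rho]=\mathbb E_\psi\big(|H\psi\rangle\langle\psi|-|\psi\rangle\langle H\psi|\big)$$

has trace norm at most $\nu$.

**Theorem 10 (Learning from Near-Stationarity).** *For an absolute constant $C$, Theorem 1 holds for $\nu$-stationary states with $\nu\le\epsilon(sdR)^{-Cd}$, and Theorem 2 holds for $\nu$-stationary states with $\nu\le\epsilon s^{-Cd}(dR)^{-Cd^2}$.*

*Proof.* Put $\xi=H\psi$, so that $\frac12\nabla^2\psi=V\psi-\xi$. Let $g=x^kw_U$. Repeating the proof of Lemma 4 gives

$$aZ_{k,U}(F^*)=\operatorname{Re}\mathbb E_\psi\int g\,\big(\overline{\psi_-}\xi_+-\overline{\xi_-}\psi_+\big)dx=\operatorname{Re}\operatorname{Tr}\big(O[H,\rho]\big),$$

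where $O=e^{\mathrm iap_i/2}\,g\,e^{\mathrm iap_i/2}$. By (2), $\|O\|\le\Gamma$. For $C$ large enough, it follows that $|Z_{k,U}(F^*)|\le\Gamma\nu/a\le\lambda$.

Run either algorithm with tolerance $2\lambda$ in its constraints. On the event (8), the true potential is feasible. For any feasible $F$, the integrals used in the proofs satisfy

$$\left|\int g\,(F-F^*)\,r\,dx\right|=|Z_{k,U}(F)-Z_{k,U}(F^*)|\le4\lambda .$$

The proofs in Sections 4 and 5 then apply with $\lambda$ doubled. Replacing $\epsilon$ by $\epsilon/2$ finishes the argument. ∎

As an application, let $\psi_0$ be a unit vector in the domain of $H$, and let each copy be $e^{-\mathrm itH}\psi_0$ for an independent time $t$ uniform in $[0,T]$. The commutator $[H,\rho]$ is then $\mathrm i/T$ times the difference of the final and initial density matrices, so $\rho$ is $(2/T)$-stationary. If $\rho$ satisfies Condition 1 and $V$ is $s$-sparse, a time window $T=(sdR)^{O(d)}/\epsilon$ suffices for the guarantee of Theorem 1. This window is independent of $n$, and the learner needs to know neither the initial state nor the observation times.
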